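\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\EI}{\mathbb{E}_I}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\expit}{\mathrm{expit}}
\newcommand{\sd}{\mathrm{sd}_n}
\newcommand{\cip}{\perp\!\!\!\perp}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\begin{document}

\begin{center}
{\Large Fitting the Lasso under the null removes the need\\ for sample splitting, at any outcome sparsity}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Score tests of an exposure effect are simplest when they reuse the data on which the nuisance models were fitted. Once the outcome regression involves more than about $\sqrt n$ covariates, this reuse is usually justified by assuming that the errors are independent of the exposure. Otherwise the sample is split. We prove that neither is needed when a linear outcome model is fitted by the Lasso under the null hypothesis of no effect on the mean. The in-sample remainder then obeys the same bound as under sample splitting, even if the Lasso selects of the order of $n/\log p$ covariates. The true regression may be dense or nonlinear, and the errors may be heteroscedastic, skewed or discrete. We assume sub-Gaussian tails and bounded, well-conditioned covariates. It follows that the bias-reduced test of Dukes, Avagyan and Vansteelandt gives uniformly valid confidence intervals of length $O(n^{-1/2})$ as soon as one working model is correct and ultra-sparse, with no model or sparsity condition on the other regression. The proof rests on an anti-concentration inequality for the Lasso that requires neither densities nor independent covariates.
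\end{abstract}

\section{Introduction}

Suppose that we observe $n$ independent copies of an outcome $Y$, a binary exposure $A$ and a vector $L$ of $p$ covariates, where $p$ may far exceed $n$. Dukes, Avagyan and Vansteelandt (2020; DAV below) test for an exposure effect by averaging the product of the residuals from two penalized regressions, of $A$ on $L$ and of $Y$ on $L$. All three steps use the same data. When both regressions are correctly specified, their test is valid if the product of the two sparsity levels is $o(n)$, up to logarithms. This is the condition that Belloni et al.\ (2014) and Chernozhukov et al.\ (2018) obtain by splitting the sample.

The argument of DAV needs the full conditional independence $Y\cip A\mid L$. For the hypothesis that $A$ does not change the \emph{mean} of $Y$, they ask that both regressions be ultra-sparse, with far fewer than $\sqrt n$ relevant covariates. They leave open which conditions confidence intervals would need. The two questions are linked, because an interval for a mean difference $\psi$ is found by applying the test to $Y-\psi A$. Independence of $Y-\psi A$ and $A$ fails whenever the exposure changes the variance of the outcome. It also fails for a nondegenerate binary outcome unless $\psi=0$. Dukes and Vansteelandt (2019) construct these intervals. To allow more than $\sqrt n$ outcome predictors, they assume this independence or split the sample.

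We show that the restriction can be removed altogether. If a linear outcome model is fitted by the Lasso under the null hypothesis, then reusing the data has no first-order effect on the test, \emph{whatever the true outcome regression} (Theorem \ref{main}). No correction to the statistic is required. We deduce that the product sparsity condition of DAV suffices under mean independence (Corollary \ref{both}). We also deduce that their bias-reduced test, and the intervals based on it, are uniformly valid when just one working model is correct and ultra-sparse (Theorems \ref{dr} and \ref{ci}). The procedures are those of the two papers above. Our contribution is the theory.

The other routes to inference without splitting that we know of do not cover this setting. Shah and Peters (2020) and Shah and B\"uhlmann (2023) also exploit conditional independence. Javanmard and Montanari (2018) and Bellec and Zhang (2022) go beyond ultra-sparsity for Gaussian designs with independent Gaussian errors. Chen et al.\ (2022) ask that deleting one observation change the fit by $o(n^{-1/2})$. A Lasso with $\hat s$ selected covariates changes the fitted value of the deleted observation by about $\hat s/n$, so this again amounts to $\hat s\ll\sqrt n$. Cattaneo et al.\ (2018) allow many covariates and heteroscedasticity, but they study least squares, which is linear in the outcomes. Validity when only one regression is sparse is not itself a new idea; see Zhu and Bradic (2018), Athey et al.\ (2018), Bradic et al.\ (2019) and Wang and Shah (2024), who design estimators for that purpose.

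Section \ref{motivation} isolates the troublesome term and shows that it can indeed invalidate the test. Section \ref{lasso} gives the main theorem. Sections \ref{correct} and \ref{mis} apply it, first to correct and then to misspecified working models. All proofs are in Appendix A.

\section{Motivation}\label{motivation}

Our null hypothesis is conditional mean independence,
\begin{equation}\label{null}
H_0:\quad E(Y\mid A,L)=E(Y\mid L).
\end{equation}
Write $\pi(L)=E(A\mid L)$, $v=A-\pi(L)$ and $\ell=\log(p\vee n)$. The two working models are
\[
\mathcal A:\ \pi(L)=\expit(\gamma_0^TL),\qquad \mathcal B:\ E(Y\mid L)=\beta_0^TL.
\]
When a model holds, $s_\gamma\ge1$ or $s_\beta\ge1$ denotes a bound on its number of nonzero coefficients. Let $\En$ and $\sd$ be the sample mean and standard deviation. Given estimates $\hat\pi$ and $\hat\beta$, the statistic of DAV is
\[
T_n=\frac{\sqrt n\,\En(\hat U)}{\sd(\hat U)},\qquad \hat U_i=\{A_i-\hat\pi(L_i)\}(Y_i-\hat\beta^TL_i).
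\]
If $\beta$ is the target of $\hat\beta$, an expansion of the numerator contains the term
\begin{equation}\label{rem}
\frac1{\sqrt n}\sum_{i=1}^n v_iL_i^T(\hat\beta-\beta).
\end{equation}
Under model $\mathcal B$, H\"older's inequality bounds (\ref{rem}) by $O_P(s_\beta\ell/\sqrt n)$. This is the source of the ultra-sparsity condition. If $\hat\beta$ comes from a separate sample, or if $Y\cip A\mid L$, one can condition on $\hat\beta$, and (\ref{rem}) is only as large as the prediction error.

Under (\ref{null}) that conditioning is not possible. The residual $v_i$ is uncorrelated with $Y_i$ given $L_i$, but it may be correlated with nonlinear functions of $Y_i$. The fitted value $\hat\beta^TL_i$ is such a function. The result is an own-observation bias, in the terminology of Newey and Robins (2018), and it can be serious.

\begin{prop}\label{fail}
Let $A$ be Bernoulli$(1/2)$ and independent of $L$, let $\hat\pi=1/2$, and let $Y\mid A,L\sim N(\beta_0^TL,1+A)$. Thus $H_0$ and both working models hold. Let $p=\lfloor n^a\rfloor$.
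\begin{itemize}
\item[(a)] Suppose that $1/2<a<1$, that $L$ is uniform on $\{-1,1\}^p$, and that $\beta_0=0$. The estimator $\hat\beta=\En(LY^2)$ has mean squared prediction error $O_P(p/n)$, but $T_n\to-\infty$ in probability.
\item[(b)] Suppose that $2/3<a<1$ and that $L$ is $\sqrt p$ times a uniformly chosen coordinate vector, so that $E(LL^T)$ is the identity. Let $\hat\beta$ be the Lasso with penalty $\lambda=K_\beta\sqrt{\ell/n}$, for a fixed $K_\beta>0$, and let $\beta_0=(\lambda,\ldots,\lambda)^T$. Then $T_n\to-\infty$ in probability.
\end{itemize}
\end{prop}

By part (a), a positive result cannot rest on convergence rates alone. It must use the form of the estimator. By part (b), it must also restrict the tails of the covariates, which there code a factor with many rare levels.

\section{The Lasso fitted under the null hypothesis}\label{lasso}

\subsection{Estimators}

We study the estimators
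\begin{align}
\hat\gamma&\in\arg\min_\gamma\ \En[\log\{1+\exp(\gamma^TL)\}-A\gamma^TL]+\lambda_\gamma\|\gamma\|_1,\label{gam}\\
\hat\beta&\in\arg\min_\beta\ \tfrac12\En\{\hat w(L)(Y-\beta^TL)^2\}+\lambda\|\beta\|_1,\label{bet}
\end{align}
with $\lambda_\gamma=K_\gamma\sqrt{\ell/n}$ and $\lambda=K_\beta\sqrt{\ell/n}$. The exposure is not a regressor in (\ref{bet}); this is what fitting under the null means. The \emph{unweighted} procedure takes $\hat w=1$. The \emph{bias-reduced} procedure of DAV, which builds on Vermeulen and Vansteelandt (2015), takes $\hat\pi(L)=\expit(\hat\gamma^TL)$ and $\hat w=\hat\pi(1-\hat\pi)$.

Our regularity conditions are collected in Assumption \ref{ass} of Appendix A. They require bounded covariates, sub-Gaussian tails, a well-conditioned matrix $E(LL^T)$, overlap, a conditional variance bounded away from zero, and sufficiently large constants $K_\gamma$ and $K_\beta$. The law of the data may change with $n$, and every limit holds along every sequence of laws satisfying the stated conditions. In this section we treat two cases together:
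\begin{itemize}
\item[(U)] The fit is unweighted. Put $w=1$ and $s_w=0$.
\item[(W)] The fit is bias-reduced, and $\mathcal A$ holds with $s_\gamma\ell=o(\sqrt n)$. Put $w=\pi(1-\pi)$ and $s_w=s_\gamma$.
\end{itemize}

As we do not assume model $\mathcal B$, the target of $\hat\beta$ is the population Lasso
\[
\beta_\lambda=\arg\min_\beta\ \tfrac12E\{w(L)(Y-\beta^TL)^2\}+\lambda\|\beta\|_1,\qquad r^*=Y-\beta_\lambda^TL.
\]
We measure its complexity by
\[
S_\lambda=\{j:|E(wr^*L_j)|\ge\lambda/4\},\qquad s_\lambda=1\vee|S_\lambda|,\qquad \tau=\sqrt{s_\lambda}+s_w\ell.
\]
This is a definition and not a restriction. Section \ref{aux} shows that $s_\lambda=O(n/\ell)$ always, and that $s_\lambda=O(s_\beta)$ under $\mathcal B$. In particular $\tau=o(\sqrt n)$.

\subsection{Asymptotic properties}

\begin{theorem}\label{main}
Suppose that Assumption \ref{ass} and $H_0$ hold. In either case (U) or case (W),
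\[
\frac1{\sqrt n}\sum_{i=1}^n\{A_i-\pi(L_i)\}L_i^T(\hat\beta-\beta_\lambda)
=O_P\left(\sqrt{\frac{s_\lambda}n}+\frac{s_w\ell}{\sqrt n}\right)=o_P(1).
\]
No model and no sparsity condition is imposed on $E(Y\mid L)$.
\end{theorem}

\begin{remark}
In case (U) the bound is $\sqrt{s_\lambda/n}$. This is also the bound on $\|\hat\beta-\beta_\lambda\|_2$, and hence the bound that one would get by computing $\hat\beta$ on an independent sample.
\end{remark}

The theorem holds because the influence of $Y_i$ on its own fitted value, although large, is very nearly \emph{linear} in $Y_i$. Let $\hat\beta^{-i}$ be the estimate obtained by deleting the $i$th term from the sums in (\ref{gam}) and (\ref{bet}).

\begin{prop}\label{linear}
Suppose that Assumption \ref{ass} holds, in case (U) or (W); $H_0$ is not required. There are an event $G$ of probability at least $1-(p\vee n)^{-12}$ and variables $h_i\ge0$, each a function of $L_i$ and the other $n-1$ observations, such that for large $n$
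\[
E\left[\left(Y_i-L_i^T\hat\beta-\frac{Y_i-L_i^T\hat\beta^{-i}}{1+h_i}\right)^21_G\right]\le \frac{C\tau^2}{n^2}.
\]
On $G$, the number of covariates selected by exactly one of $\hat\beta$ and $\hat\beta^{-i}$ has second moment at most $C\tau^2$.
\end{prop}

\begin{remark}
The null hypothesis enters at a single point: it makes $v_i$ conditionally uncorrelated with every linear function of $Y_i$. Without it, each observation contributes a bias of the form $\mathrm{cov}(A_i,Y_i\mid L_i)\,h_i/(1+h_i)$. This is why the outcome model is refitted at each hypothesized effect in Section \ref{intervals}.
\end{remark}

\begin{remark}
The formula in Proposition \ref{linear} is a version of approximate leave-one-out cross-validation (Rahnama Rad and Maleki, 2020). For $p$ proportional to $n$, Auddy et al.\ (2023) relate its accuracy to changes in the selected set, and use a smoothed penalty in their proof. Lin et al.\ (2026) bound those changes by anti-concentration and obtain nearly root-$n$ accuracy for the risk estimate. Liu (2024) bounds sign changes when a column of a sub-Gaussian design is altered.

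Here we need an error of $o(n^{-1/2})$ for each residual, with arbitrary error laws and estimated weights. The main step, Lemma \ref{anti}, shows that few coordinates lie within $O(1/n)$ of the selection threshold. It tests against a ramp function, as in the concentration inequality approach to Stein's method (Chen and Shao, 2001). The error terms in that argument involve the very count being bounded. Smoothing the threshold over a window of width $C/n$ makes them small enough to absorb.
\end{remark}

\section{Testing when all models are correct}\label{correct}

\begin{corollary}\label{both}
Suppose that Assumption \ref{ass} and $H_0$ hold, and let $\hat\beta$ be the unweighted Lasso. Then $T_n\to N(0,1)$ in distribution in each of the following cases.
\begin{itemize}
\item[(a)] Model $\mathcal B$ holds, the estimate $\hat\pi\in[0,1]$ depends only on $(A_i,L_i)_{i\le n}$ and satisfies $\En(\hat\pi-\pi)^2=O_P(s_\gamma\ell/n)$, and
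\begin{equation}\label{prod}
(s_\gamma+s_\beta)\ell=o(n),\qquad s_\gamma s_\beta\ell^2=o(n).
\end{equation}
\item[(b)] The propensity score is known and $\hat\pi=\pi$. Here $E(Y\mid L)$ is unrestricted.
\end{itemize}
\end{corollary}

\begin{remark}
The conditions (\ref{prod}) are those of Theorem 1 in DAV, including the logarithms. Under Assumption \ref{ass}, passing from independence to mean independence therefore costs the Lasso nothing. Part (b) strengthens their result for randomized exposures by removing both the independence and the sparsity condition.
\end{remark}

\section{Inference under model misspecification}\label{mis}

\subsection{Tests}

Fix a sequence $s_n$ with $s_n\ell=o(\sqrt n)$. Let $\mathcal P_n$ be the class of laws that satisfy Assumption \ref{ass}, $H_0$ and
\begin{equation}\label{union}
\text{$\mathcal A$ holds with $s_\gamma\le s_n$,}\qquad\text{or}\qquad\text{$\mathcal B$ holds with $s_\beta\le s_n$.}
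\end{equation}
The analyst need not know which of these is true.

\begin{theorem}\label{dr}
For the bias-reduced procedure,
\[
\lim_{n\to\infty}\ \sup_{P\in\mathcal P_n}\ \sup_{t\in\mathbb R}\ |P(T_n\le t)-\Phi(t)|=0.
\]
\end{theorem}

\begin{remark}
Theorem 2 of DAV requires ultra-sparse coefficients in both models, including the wrong one. Their Theorem 3 assumes that both models are correct and that $s_\gamma(s_\gamma\vee s_\beta)\ell^2=o(n)$. Each of these implies (\ref{union}) for a suitable $s_n$, and so does (\ref{prod}) when both models hold. Some condition like (\ref{union}) is to be expected. In Gaussian linear models with unknown design covariance, $\sqrt n/\log p$ is the sparsity beyond which honest intervals of length $O(n^{-1/2})$ cease to exist (Cai and Guo, 2017).
\end{remark}

Freedom from outcome sparsity is especially useful for time-varying exposures, where DAV point out that correct outcome models are hardly ever available. Consider exposures $A_1,\ldots,A_k$ for fixed $k$. Let $L_{(t)}$ record the whole history before $A_t$, including earlier exposures. The mean version of the g-null hypothesis (Robins, 1997) states that $E(Y\mid A_t,L_{(t)})=E(Y\mid L_{(t)})$ for every $t$.

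\begin{corollary}\label{gnull}
Suppose that this hypothesis holds, and that each $(Y,A_t,L_{(t)})$ satisfies Assumption \ref{ass} and model $\mathcal A$ with $s_\gamma\ell=o(\sqrt n)$. Apply the bias-reduced procedure at each time, and form $T_n$ from $\hat U_i=\sum_t\hat U_{it}$. Then $T_n\to N(0,1)$ in distribution.
\end{corollary}

\subsection{Confidence intervals}\label{intervals}

Now suppose that
\begin{equation}\label{plm}
E(Y\mid A,L)=\psi_0A+m(L),\qquad|\psi_0|\le K,
\end{equation}
where $K$ is the constant in Assumption \ref{ass}. Following Dukes and Vansteelandt (2019), apply the bias-reduced procedure to $Y-\psi A$, and call the resulting scores $\hat U_i(\psi)$. With $z_\alpha=\Phi^{-1}(1-\alpha/2)$, put
\[
\mathcal C_n=\big\{\psi\in[-2K,2K]:\ \sqrt n\,|\En\hat U(\psi)|\le z_\alpha\,\sd\{\hat U(\psi)\}\big\}.
\]

\begin{theorem}\label{ci}
The following hold uniformly over laws satisfying (\ref{plm}) for which the law of $(Y-\psi_0A,A,L)$ belongs to $\mathcal P_n$.
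\begin{itemize}
\item[(a)] $P(\psi_0\in\mathcal C_n)\to1-\alpha$.
\item[(b)] With probability tending to one, $\En\hat U(\psi)$ has a unique zero $\hat\psi$ in $[-2K,2K]$. Put $\hat\sigma=\sd\{\hat U(\hat\psi)\}/\En\{A(1-\hat\pi)\}$. Then $\hat\sigma=O_P(1)$ and $\sqrt n(\hat\psi-\psi_0)/\hat\sigma\to N(0,1)$ in distribution. The Hausdorff distance between $\mathcal C_n$ and the interval $\hat\psi\pm z_\alpha\hat\sigma/\sqrt n$ is $o_P(n^{-1/2})$.
\item[(c)] If both working models hold and (\ref{prod}) is satisfied, then
\[
\hat\sigma^2=E\{v^2\,\mathrm{var}(Y\mid A,L)\}/\{E(v^2)\}^2+o_P(1).
\]
\end{itemize}
\end{theorem}

\begin{remark}
The variance in (c) is that of the estimator which uses the true $\pi$ and $m$. It is also the variance attained by cross-fitting under (\ref{prod}). The intervals thus match cross-fitting in that setting, and they stay valid when either working model fails as in (\ref{union}). The exposure may change the variance or the shape of the outcome distribution, and the outcome may be binary.
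\end{remark}

\section{Discussion}

DAV suggested that score tests have an advantage in high dimensions because the outcome model can be fitted under the null. Our results show that, for the Lasso, this advantage does not depend on conditional independence. Mean independence removes the linear part of the own-observation bias, and the nonlinear part is negligible at every sparsity level.

The results have several limits. Our tail and eigenvalue conditions are stronger than the explicit conditions of DAV, who instead assume rates for the nuisance estimators. Proposition \ref{fail}(b) shows that some tail condition is necessary, but not that ours is the weakest. In the densest case the bound of Theorem \ref{main} decays only like $\ell^{-1/2}$, and we have not studied finite-sample performance. The outcome working model is linear, and the penalties are deterministic. Refitting after selection is not covered, since it makes the fit discontinuous in $Y_i$. Whether the theorem extends to refitted, cross-validated or log-linear outcome regressions remains open.

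\appendix
\numberwithin{equation}{section}
\section{Appendix A}

\subsection{Assumptions and notation}

Put $\epsilon=Y-E(Y\mid A,L)$.

\begin{assumption}\label{ass}
There is a constant $K\ge2$ such that:
\begin{itemize}
\item[(i)] $\|L\|_\infty\le K$, and every unit vector $a$ satisfies $E\exp\{(a^TL)^2/K^2\}\le2$ and $E(a^TL)^2\ge1/K$.
\item[(ii)] $1/K\le\pi(L)\le1-1/K$.
\item[(iii)] $E\exp(Y^2/K^2)\le2$, $E\{\exp(\epsilon^2/K^2)\mid A,L\}\le2$ and $E(\epsilon^2\mid A,L)\ge1/K$.
\item[(iv)] $\ell\le\sqrt n$. The fixed constant $K_\gamma\ge1$ is sufficiently large given $K$, and the fixed constant $K_\beta\ge K_\gamma$ is sufficiently large given $K$ and $K_\gamma$.
\end{itemize}
\end{assumption}

The letters $C,c,c_0,\kappa$ denote positive constants that depend only on $K$ and $K_\gamma$. They do not depend on $K_\beta$, although $O_P$ terms may. Inequalities are asserted for all large $n$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_*$ for the nuclear norm, $\|X\|_{P,q}=(E|X|^q)^{1/q}$ and $\|f\|_n=(\En f^2)^{1/2}$. A subscript set selects coordinates. Among several minimizers we take the one of least Euclidean norm, so every fit is a symmetric function of its data. Finally, let $\omega=\epsilon/E(\epsilon^2\mid A,L)$. This variable is sub-Gaussian, and
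\begin{equation}\label{omega}
E(\omega\mid L)=0,\qquad E(\omega Y\mid L)=1.
\end{equation}
Sections \ref{aux}--\ref{pfmain} concern cases (U) and (W).

\subsection{Auxiliary results on the fitted models}\label{aux}

The arguments of this subsection are standard; compare Bickel et al.\ (2009) and Belloni and Chernozhukov (2013).

Let $\Sigma=E(wLL^T)$ and $g^*=E(wr^*L)$. Comparing the population objective at $\beta_\lambda$ and at $0$ gives $E(wr^{*2})\le E(wY^2)$. Since $c\le w\le1$, we get $\|\beta_\lambda\|\le C$ and $\|g^*\|\le C$. Hence $r^*$ is sub-Gaussian and $s_\lambda\le C/\lambda^2$. Also $g^*\in\lambda\,\partial\|\beta_\lambda\|_1$, so $\beta_\lambda$ is supported in $S_\lambda$. Under $\mathcal B$ we have $g^*=\Sigma(\beta_0-\beta_\lambda)$ and $(\beta_0-\beta_\lambda)^Tg^*\le\lambda\sqrt{s_\beta}\|\beta_0-\beta_\lambda\|$. Therefore
\begin{equation}\label{popB}
\|\beta_\lambda-\beta_0\|\le C\lambda\sqrt{s_\beta},\qquad s_\lambda\le Cs_\beta\qquad\text{under }\mathcal B.
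\end{equation}

Call $I\subset\{1,\ldots,n\}$ \emph{admissible} if $|I|\ge n-2$. Write $\EI f=n^{-1}\sum_{i\in I}f_i$ and $\zeta=\EI(wr^*L)-g^*$. Let $G_I$ be the event that
\begin{gather}
|a^T\{\EI(wLL^T)-\Sigma\}a|\le C\sqrt{k\ell/n}\quad\text{for all $k\le n/\ell$ and all $k$-sparse unit vectors $a$},\label{E1}\\
\|\EI(vL)\|_\infty+\|\EI(\omega L)\|_\infty+\|\zeta\|_\infty\le C\sqrt{\ell/n},\qquad\EI(Y^2+r^{*2})\le C.\label{E2}
\end{gather}
This event depends only on the observations in $I$. Bernstein's inequality, with a union bound over supports and nets (as in Vershynin, 2018, Section 4.6), gives $P(G_I^c)\le e^{-20\ell}$ for a constant $C$ depending only on $K$. By Assumption \ref{ass}(iv), on $G_I$ we have $\|\EI(vL)\|_\infty\le\lambda_\gamma/2$ and $\|\zeta\|_\infty\le\lambda/16$.

Let $k_0=\lfloor c_0n/\ell\rfloor$ with $c_0$ small. On $G_I$, all principal submatrices of $\EI(LL^T)$ of order at most $k_0$ have eigenvalues in $[c,C]$. Thus, for any numbers $f_i$,
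\begin{equation}\label{bessel}
\|\EI(fL_T)\|\le C(\EI f^2)^{1/2}\qquad\text{if }|T|\le k_0.
\end{equation}
In particular, at most $C\,\EI f^2/t^2$ coordinates of $\EI(fL)$ have absolute value at least $t$, provided this bound is less than $k_0$.

Unless stated otherwise, $\hat\gamma$ and $\hat w$ now denote the fits computed with $\EI$ in place of $\En$. A prime denotes the same quantity computed on $I'=I\cup\{i\}$, where $i\notin I$.

\begin{lemma}\label{expo}
In case (W), on $G_I$, the vector $\hat\gamma$ has at most $Cs_\gamma$ nonzero entries, $\|\hat\gamma-\gamma_0\|\le C\sqrt{s_\gamma\ell/n}$ and $\|\hat\gamma-\gamma_0\|_1\le Cs_\gamma\sqrt{\ell/n}$. On $G_I\cap G_{I'}$, $\|\hat\gamma'-\hat\gamma\|\le C\sqrt{s_\gamma}/n$ and $\|\hat\gamma'-\hat\gamma\|_1\le Cs_\gamma/n$.
\end{lemma}

\begin{proof}
Let $S$ be the support of $\gamma_0$, and let $u=(\hat\gamma-\gamma_0)/(1\vee\|\hat\gamma-\gamma_0\|_1)$. By convexity, the objective at $\gamma_0+u$ is at most its value at $\gamma_0$. The linear predictors are bounded on the segment between these points, so
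\[
c\,\EI(u^TL)^2\le\tfrac12\lambda_\gamma(3\|u_S\|_1-\|u_{S^c}\|_1).
\]
Hence $\|u\|_1\le4\sqrt{s_\gamma}\|u\|$. By (\ref{E1}) with $k=2$,
\[
\EI(u^TL)^2\ge c\|u\|^2-C\sqrt{\ell/n}\,\|u\|_1^2\ge c\|u\|^2/2.
\]
It follows that $\|u\|^2+\EI(u^TL)^2\le Cs_\gamma\lambda_\gamma^2$ and $\|u\|_1\le Cs_\gamma\lambda_\gamma<1$. Thus $u=\hat\gamma-\gamma_0$. Every selected $j$ has $|\EI\{(\hat\pi-\pi)L_j\}|\ge\lambda_\gamma/2$, so (\ref{bessel}) bounds the support.

For the last claim, subtract the optimality conditions for $I$ and $I'$. Monotonicity of the subdifferential gives $c\|\hat\gamma'-\hat\gamma\|^2\le K\|\hat\gamma'-\hat\gamma\|_1/n$, and the difference is $Cs_\gamma$-sparse.
\end{proof}

In both cases we therefore have, on the respective events,
\begin{equation}\label{weights}
\|\hat w-w\|_\infty\le Cs_w\sqrt{\ell/n},\qquad c\le\hat w\le1,\qquad\|\hat w'-\hat w\|_\infty\le Cs_w/n.
\end{equation}
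Put $Q=\EI(\hat wLL^T)$ and $z=\EI(\hat wYL)$. On $G_I$, the principal submatrices of $Q$ of order at most $k_0$ have eigenvalues in $[\kappa,1/\kappa]$.

We need both the Lasso and a smoothed version, which appears only in the proofs. Let $\eta_0(t)=\mathrm{sign}(t)(|t|-\lambda)_+$. For $0<\theta\le\lambda/16$, let $\eta_\theta(t)$ be the average of $\eta_0$ over $[t-\theta,t+\theta]$. This function is odd, nondecreasing and $1$-Lipschitz, and its derivative is $(1/\theta)$-Lipschitz. It differs from $\eta_0$ by at most $\theta$, and only within distance $\theta$ of $\pm\lambda$. For $0\le\theta\le\lambda/16$, $\eta_\theta$ is the proximal map of the convex penalty
\[
\mathrm{pen}_\theta(t)=\int_0^{|t|}\{\eta_\theta^{-1}(y)-y\}\,dy.
\]
The slope of this penalty on $(0,\infty)$ lies in $[\lambda-\theta,\lambda]$, and $\mathrm{pen}_0(t)=\lambda|t|$. Let $b$ minimize $\frac12\EI\{\hat w(Y-b^TL)^2\}+\sum_j\mathrm{pen}_\theta(b_j)$. With $\eta_\theta$ acting coordinatewise, the optimality condition is
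\begin{equation}\label{kkt}
b=\eta_\theta(d),\qquad d=b+z-Qb.
\end{equation}
Let $N=\{j:|d_j|\ge\lambda/2\}$. This set contains the support of $b$.

\begin{lemma}\label{outc}
On $G_I$ we have $\EI(Y-b^TL)^2\le C$ and
\begin{equation}\label{rate}
\|b-\beta_\lambda\|+\lambda|N\setminus S_\lambda|^{1/2}\le C\big(\|\zeta_{S_\lambda}\|+\theta\sqrt{s_\lambda}+s_w\sqrt{\ell/n}\big).
\end{equation}
Consequently $\|b\|\le C$ and $|N|\le s$, where $s$ is a sufficiently large constant multiple of $s_\lambda+s_w^2$.
\end{lemma}

\begin{proof}
The first claim follows by comparison with $b=0$. Put $g=d-b=\EI\{\hat w(Y-b^TL)L\}$. For $j\in N$ we have $|g_j|\ge\lambda/2$, so $|N|\le C/\lambda^2$ by (\ref{bessel}). As $K_\beta$ is large, $T=N\cup S_\lambda$ has at most $k_0$ elements.

Let $u=b-\beta_\lambda$ and $\tilde\zeta=\EI\{(\hat w-w)r^*L\}$. Then $g-g^*=\zeta+\tilde\zeta-Qu$ and $\|\tilde\zeta_T\|\le Cs_w\sqrt{\ell/n}$. Choose $\tilde g\in\lambda\,\partial\|b\|_1$ with $\|\tilde g-g\|_\infty\le\theta$. Each product $u_j(\tilde g_j-g_j^*)$ is nonnegative, and it is at least $3\lambda|u_j|/4$ for $j\notin S_\lambda$. Hence
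\[
\kappa\|u\|^2+\tfrac34\lambda\|u_{S_\lambda^c}\|_1\le u^T(\zeta+\tilde\zeta+\tilde g-g)
\le\|u\|\big(\|\zeta_{S_\lambda}\|+\theta\sqrt{s_\lambda}+\|\tilde\zeta_T\|\big)+\tfrac18\lambda\|u_{S_\lambda^c}\|_1.
\]
This bounds $\|u\|$. For $j\in N\setminus S_\lambda$ we have $|(\tilde\zeta-Qu)_j|\ge\lambda/8$. Summing squares completes (\ref{rate}).
\end{proof}

We will use the relations
\begin{equation}\label{sizes}
s_w\le\sqrt s\le C\tau,\qquad s\ell/n\le C/K_\beta^2+o(1),\qquad 2s\le k_0,\qquad E\|\zeta_{S_\lambda}\|^2\le Cs_\lambda/n.
\end{equation}
In particular $s/n\to0$.

\subsection{The effect of adding one observation}

\begin{lemma}\label{matrix}
Let $H$ be symmetric with eigenvalues in $[\kappa,1/\kappa]$, let $D$ be diagonal with entries in $[0,1]$, and let $M=\Id+(H-\Id)D$. Then $\|M^{-1}\|\le C$, and $(M^{-1}H)_{jj}\ge\kappa/4$ for every $j$.
\end{lemma}

\begin{proof}
If $Ma=u$, then $HDa+(\Id-D)a=u$. Multiplying by $(Da)^T$ gives $\|Da\|\le\|u\|/\kappa$. Since $a=u-(H-\Id)Da$, the first claim follows.

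Now take $u=H\iota$, where $\iota$ is the $j$th coordinate vector. Then $H(\iota-Da)=(\Id-D)a$. Multiplying by $(\iota-Da)^T$ gives $\kappa(1-D_{jj}a_j)^2\le(1-D_{jj})a_j$. If $a_j<1/2$, the left side is at least $\kappa/4$. So $a_j\ge\kappa/4$ in all cases.
\end{proof}

From now on $D$ is the diagonal matrix of derivatives of $\eta_\theta$ at the $d_j$, with $D_{jj}=1\{|d_j|>\lambda\}$ when $\theta=0$. Put $M=\Id+(Q-\Id)D$. For any $T\supset N$, the columns of $M$ outside $T$ are those of the identity. Apply Lemma \ref{matrix} with $H=Q_{TT}$ and $T=N\cup\{j\}$. It shows that, on $G_I$, row $j$ of $M^{-1}$ is supported in $N\cup\{j\}$ and has norm at most $C$.

When $\theta=0$, let $S$ be the support of $b$. Then $\Omega=DM^{-1}$ equals $(Q_{SS})^{-1}$ padded with zeros. In case (W), let $\dot w=\expit''(\hat\gamma^TL)$ and
\[
q_l=\EI\{\dot wL_l(Y-b^TL)L\},\qquad l=1,\ldots,p.
\]
By (\ref{bessel}), $\|\Omega q_l\|\le C$ on $G_I$.

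We use only $\theta=0$ and $\theta=\theta_1=\nu_1/n$, where $\nu_1\ge1$ is a constant chosen in Lemma \ref{anti}. Until it is chosen, no other constant depends on it. Let $G$ be the event that all the $G_I$ occur and that, for all admissible $I$ and $i\notin I$,
\begin{equation}\label{E3}
|Y_i-L_i^Tb|\le C\sqrt\ell\ \text{ for both values of }\theta,\qquad\max_l|L_i^T\Omega q_l|\le C\sqrt\ell\ \text{ in case (W)}.
\end{equation}
Given the observations in $I$, these variables are sub-Gaussian on $G_I$. A union bound gives $P(G^c)\le e^{-12\ell}$.

Fix an admissible $I$ and $i\notin I$. Define
\begin{gather*}
x=L_i,\qquad r=Y_i-x^Tb,\qquad r'=Y_i-x^Tb',\qquad R=2(1+|r|),\qquad\xi=M^{-1}x,\\
T=N\cup N',\qquad\Delta=d'-d,\qquad\Delta^0=\hat w(x)r'\xi/n,\qquad\rho=\Delta-\Delta^0.
\end{gather*}
Thus $\Delta^0$ is the linear approximation to the change in $d$. Let $m_j=\big||d_j|-\lambda\big|$ be the distance of coordinate $j$ from the threshold. Put $a_j=R(1+|\xi_j|)/n$, so that $na_j\ge1$, and
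\[
V(\delta)=\sum_{j=1}^p(na_j)^4\,1\{m_j\le2\delta+2a_j\},\qquad W(\delta)=V(\delta)+s_w\ell.
\]

\begin{lemma}\label{add}
On $G$, for both values of $\theta$ and every $\delta\ge\theta$,
\begin{gather}
\|b'-b\|\le C\sqrt s\,R/n,\qquad|r'-r|\le CsR/n,\qquad|r'|\le R,\label{P0}\\
n^2\|\rho_T\|^2\le C\{V(\theta)/(1\vee n\theta)^2+s_w\ell\},\label{P1}\\
n^2\sum_{j\in T}(a_j^2+\Delta_j^2)\,1\{m_j\le2\delta+|\Delta_j|\}\le CW(\delta).\label{P2}
\end{gather}
\end{lemma}

\begin{proof}
Subtracting the two versions of (\ref{kkt}) gives
\begin{equation}\label{diff}
\Delta=u-(Q-\Id)(b'-b),\qquad u=\hat w(x)r'x/n+\tilde u,\qquad\tilde u=\mathbb E_{I'}\{(\hat w'-\hat w)(Y-L^Tb')L\}.
\end{equation}
Since $\eta_\theta$ is nondecreasing and $1$-Lipschitz, $(b'-b)^T\Delta\ge\|b'-b\|^2$. Hence $\kappa\|b'-b\|\le\|u_T\|$. By (\ref{bessel}) and (\ref{weights}), $\|\tilde u_T\|\le Cs_w/n$. Also $\|x_T\|\le C\sqrt s$. Therefore $\|b'-b\|\le C\sqrt s(1+|r'|)/n$ and $|r'-r|\le Cs(1+|r'|)/n$. As $s/n\to0$, this proves (\ref{P0}). In particular $|\Delta_j^0|\le a_j$.

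Apply (\ref{P0}) and (\ref{E3}) to the pair $(I'\setminus\{k\},k)$ for each $k\in I'$. This gives $\max_{k\in I'}|Y_k-L_k^Tb'|\le C\sqrt\ell$. Then (\ref{bessel}) and the Euclidean bound in Lemma \ref{expo} yield
\[
\|\tilde u_T\|\le C\sqrt{s_w\ell}/n.
\]

Put $e=b'-b-D\Delta$ and $e^0=\eta_\theta(d+\Delta^0)-\eta_\theta(d)-D\Delta^0$. By (\ref{diff}),
\[
\rho+(Q-\Id)(D\rho+e)=\tilde u.
\]
The vector $D\rho+e$ is supported in $T$. It equals $e^0+\tilde D\rho$, where $\tilde D$ is a diagonal matrix of difference quotients of $\eta_\theta$, with entries in $[0,1]$. Restricting to $T$ and applying Lemma \ref{matrix} gives
\[
\|\rho_T\|\le C(\|e^0\|+\|\tilde u_T\|).
\]
If $\theta=0$, then $|e_j^0|\le a_j1\{m_j\le a_j\}$. If $\theta>0$, then $|e_j^0|\le(a_j^2/\theta)1\{m_j\le\theta+a_j\}$. This proves (\ref{P1}).

If $|\rho_j|\le a_j$, the $j$th summand in (\ref{P2}) is at most $5a_j^21\{m_j\le2\delta+2a_j\}$. Otherwise it is at most $5\rho_j^2$. So (\ref{P2}) follows from (\ref{P1}).
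\end{proof}

\subsection{Few coordinates lie near the threshold}

Let $J(t)=\#\{j:m_j\le t\}$. Write $\|\cdot\|_{I,q}$ for the $q$th moment norm conditional on the observations in $I$. Conditionally, on $G_I$, each $na_j$ is a product of two sub-Gaussian variables, so it has exponential tails. Minkowski's inequality then gives, on $G_I$,
\begin{equation}\label{VJ}
\|V(\delta)\|_{I,4}\le C\bar J(\delta),\qquad
\bar J(\delta)=\sum_je^{-cn(m_j-2\delta)_+}=\int_0^\infty J\Big(2\delta+\frac t{cn}\Big)e^{-t}\,dt.
\end{equation}
For $\delta\le\lambda/8$, arguments of $J$ larger than $\lambda/2$ contribute at most $pe^{-cn\lambda/4}$ to the integral. This is at most $1$, because $n\lambda\ge n^{1/4}\ell$. The same bound holds for arguments larger than $\lambda/4$ when $\delta=0$.

\begin{lemma}\label{anti}
For the Lasso $(\theta=0)$ and every admissible $I$ with $|I|<n$,
\[
\|J(t)1_{G_I}\|_{P,2}\le C\tau(1+nt)\quad\text{for }0\le t\le\lambda/4,\qquad\|W(0)1_{G_I}\|_{P,2}\le C\tau.
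\]
\end{lemma}

\begin{proof}
Steps 1--3 concern the smoothed fit, with $\theta=\theta_1=\nu_1/n$. Step 4 returns to the Lasso. Define the finite number
\[
\Lambda=\tau\vee\sup_{\theta\le\delta\le\lambda/2}\frac{\|J(\delta)1_{G_I}\|_{P,2}}{n\delta}.
\]
We will show that $\Lambda\le C\tau$. For $\delta\ge\lambda/8$ the ratio is at most $8s/(n\lambda)\le C\tau$, since $J(\delta)\le|N|$. So fix $\delta\in[\theta,\lambda/8]$, and write $\nu=n\delta\ge\nu_1$ and $W=W(\delta)$. By (\ref{VJ}),
\begin{equation}\label{JL}
\|\bar J(\delta)1_{G_I}\|_{P,2}+\big\|\,\|W\|_{I,4}1_{G_I}\big\|_{P,2}\le C\Lambda\nu,\qquad\|\bar J(\theta)1_{G_I}\|_{P,2}\le C\Lambda\nu_1.
\end{equation}

\medskip\noindent\emph{Step 1: a test function.}
Let $f(t)=1$ when $t$ is within $\delta$ of $\pm\lambda$, let $f(t)=0$ when that distance is at least $2\delta$, and interpolate linearly. Put $F(t)=\delta^{-1}\int_0^tf$. Then $|F|\le3$, and $f$ and $F$ vanish on $[-\lambda/2,\lambda/2]$. Let $X=\sum_jf(d_j)$ and $X'=\sum_jf(d_j')$, so that $J(\delta)\le X\le\bar J(\delta)$. We bound
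\[
\Psi=E\{\omega_i\,x^TF(d')\,X'\}
\]
from above and from below. This integrand, and the three terms into which it is split below, are bounded by $Cp^2|\omega_i|$. Restricting them to $G$ therefore changes their expectations by $o(1)$, which is harmless since $\Lambda\ge1$.

Both $f$ and $F$ are $(1/\delta)$-Lipschitz, and they are locally constant at distance more than $2\delta$ from $\pm\lambda$. Also $|\Delta_j|\le n(a_j^2+\Delta_j^2)$. Hence (\ref{P2}) gives, on $G$,
\begin{equation}\label{move}
|X'-X|+\|F(d')-F(d)\|_1\le CW/\nu.
\end{equation}
The observations in $I'$ are exchangeable, and $d'$ is a symmetric function of them. So we may replace $\omega_ix$ in $\Psi$ by the average of $\omega_kL_k$ over $k\in I'$. By (\ref{E2}), (\ref{JL}) and (\ref{move}),
\begin{equation}\label{upper}
|\Psi|\le Cs\sqrt{\ell/n}\;E(X'1_G)+o(1)\le C\tau\Lambda\nu.
\end{equation}

\medskip\noindent\emph{Step 2: a lower bound.}
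Write
\[
x^TF(d')X'=x^TF(d)X+x^T\{F(d')-F(d)\}X+x^TF(d')(X'-X),
\]
multiply by $\omega_i$, and take expectations. The first term contributes zero by (\ref{omega}), because $d$ does not depend on observation $i$.

For the third term, (\ref{move}) gives $|x^TF(d')|\le|x^TF(d)|+CW/\nu$ on $G$. Moreover $\|x^TF(d)\|_{I,4}\le C\sqrt s$ on $G_I$. By H\"older's inequality and (\ref{JL}), the third term contributes at most $C\sqrt s\,\Lambda+C\Lambda^2\le C\Lambda^2$ in absolute value.

For the second term, Taylor's formula gives
\[
|F(d_j')-F(d_j)-f(d_j)\Delta_j/\delta|\le\delta^{-2}\Delta_j^2\,1\{j\in T,\ m_j\le2\delta+|\Delta_j|\}.
\]
Substitute $\Delta=\Delta^0+\rho$, replace $r'$ by $r$ using (\ref{P0}), and apply (\ref{P2}). On $G$ we obtain
\begin{gather}
x^T\{F(d')-F(d)\}=\frac{\hat w(x)r}\nu\sum_jx_j\xi_jf(d_j)+\mathcal E,\label{lead}\\
|\mathcal E|\le C\left\{\frac{sW}{n\nu}+\frac{\sqrt X\,n\|\rho_T\|}\nu+\frac W{\nu^2}\right\}.\nonumber
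\end{gather}
By (\ref{JL}), $E(|\omega_i|XW1_G)\le C\Lambda^2\nu^2$. The smoothing is needed for the middle term of $\mathcal E$. By (\ref{P1}), (\ref{VJ}), H\"older's inequality and (\ref{JL}),
\begin{align*}
E\big(|\omega_i|X^{3/2}n\|\rho_T\|1_G\big)
&\le CE\big[X^{3/2}\{\bar J(\theta)/\nu_1^2+\tau\}^{1/2}1_{G_I}\big]\\
&\le C(\Lambda\nu)^{3/2}(\Lambda/\nu_1+\tau)^{1/2}\le C\Lambda^2\nu^{3/2}.
\end{align*}
Therefore $E(|\omega_i|X|\mathcal E|1_G)\le C\Lambda^2(\nu s/n+\sqrt\nu)$.

The leading term of (\ref{lead}), multiplied by $\omega_iX1_{G_I}$, has second moment at most $Cp^4$. So its indicator $1_G$ can be replaced by $1_{G_I}$ at a cost of $o(1)$. By (\ref{omega}), the conditional mean of $\omega_i\hat w(x)rx_j\xi_j$ is $(M^{-1}\bar\Sigma)_{jj}$, where $\bar\Sigma$ is the conditional mean of $\hat w(x)xx^T$. Only $j\in N$ matter. By (\ref{E1}) and (\ref{weights}), $\|(\bar\Sigma-Q)_{NN}\|\le C\sqrt{s\ell/n}$. Lemma \ref{matrix} and (\ref{sizes}) now give
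\[
(M^{-1}\bar\Sigma)_{jj}\ge\kappa/4-C\sqrt{s\ell/n}\ge\kappa/8,
\]
since $K_\beta$ is large. Collecting terms,
\begin{equation}\label{lower}
\Psi\ge\frac\kappa{8\nu}E(X^21_{G_I})-C\Lambda^2(\nu s/n+\sqrt\nu).
\end{equation}

\medskip\noindent\emph{Step 3: absorbing the error.}
Combining (\ref{upper}) and (\ref{lower}), and dividing by $\nu$,
\[
\left(\frac{\|J(\delta)1_{G_I}\|_{P,2}}{n\delta}\right)^2\le C\tau\Lambda+C\Lambda^2\big(s/n+\nu_1^{-1/2}\big).
\]
The constant $C$ does not depend on $\nu_1$. Choose $\nu_1$ so that the last term is at most $\Lambda^2/2$ for large $n$. Taking the supremum over $\delta$ gives $\Lambda^2\le C\tau\Lambda+\Lambda^2/2$. Hence $\Lambda\le C\tau$.

\medskip\noindent\emph{Step 4: back to the Lasso.}
Use superscripts $0$ and $\theta$ for the two fits on $I$. By (\ref{kkt}), $d^0-d^\theta=-(Q-\Id)(b^0-b^\theta)$. We can write
\[
b^0-b^\theta=\tilde D(d^0-d^\theta)+(\eta_0-\eta_\theta)(d^\theta),
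\]
with $\tilde D$ diagonal and entries in $[0,1]$. The last vector has squared norm at most $\theta^2J^\theta(\theta)$. Lemma \ref{matrix} shows that the restriction of $d^0-d^\theta$ to $N^0\cup N^\theta$ has squared norm at most $C\theta^2J^\theta(\theta)$.

Let $\theta\le t\le\lambda/4$. A coordinate counted by $J^0(t)$ lies in $N^0$. It is either counted by $J^\theta(2t)$ or satisfies $|d_j^0-d_j^\theta|>\theta$. Thus $J^0(t)\le J^\theta(2t)+CJ^\theta(\theta)$ on $G_I$. With Step 3 and the monotonicity of $J^0$, this proves the first claim. The second follows from (\ref{VJ}).
\end{proof}

\subsection{Proofs of Proposition \ref{linear} and Theorem \ref{main}}\label{pfmain}

From here on $\theta=0$.

\begin{proof}[Proof of Proposition \ref{linear}]
Keep the notation of Lemma \ref{add}. Put $h=\hat w(x)x^T\Omega x/n$ on $G_I$ and $h=0$ otherwise, so that $0\le h\le Cs/n$. By (\ref{diff}), $M^T(b'-b)=Du+e$. Hence $b'-b=\Omega u+(M^{-1})^Te$, and
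\begin{equation}\label{alo}
r-(1+h)r'=x^T\Omega\tilde u+\xi^Te.
\end{equation}
We have $|e_j|\le|\Delta_j|1\{j\in T,\ m_j\le|\Delta_j|\}$ and $|\xi_j|\le na_j$. A coordinate can enter or leave the support only if this indicator equals one. So (\ref{P2}) gives, on $G$,
\begin{equation}\label{flip}
n|\xi^Te|+|S\triangle S'|\le CW(0).
\end{equation}

In case (U), $\tilde u=0$. In case (W), let $\Gamma=\hat\gamma'-\hat\gamma$. Then
\begin{align*}
\tilde u-\sum_l\Gamma_lq_l={}&\EI\{(\hat w'-\hat w-\dot w\,\Gamma^TL)(Y-b^TL)L\}\\
&-\EI\{(\hat w'-\hat w)LL^T\}(b'-b)+(\hat w'-\hat w)(x)\,r'x/n.
\end{align*}
By (\ref{bessel}), (\ref{P0}) and Lemma \ref{expo}, the restriction of this vector to $S$ has norm at most
\[
C\|\Gamma\|_1\big(\|\Gamma\|_1+\sqrt s\,R/n\big)\le Cs_w\sqrt s\,R/n^2.
\]
Since $\|\Omega x\|\le C\sqrt s$, (\ref{E3}) gives
\[
|x^T\Omega\tilde u|\le C\|\Gamma\|_1\sqrt\ell+Cs_wsR/n^2\le Cs_w\sqrt\ell/n.
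\]
In both cases, (\ref{alo}) and (\ref{flip}) show that $|r'-r/(1+h)|\le CW(0)/n$ on $G$. Take $I=\{1,\ldots,n\}\setminus\{i\}$ and apply Lemma \ref{anti}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For admissible $I$ and $i\notin I$, let $b^I$ and $h_i^I$ denote the corresponding $b$ and $h$. Define
\[
Z_i^I=1_{G_I}\,v_i\left\{\frac{Y_i-L_i^Tb^I}{1+h_i^I}-r_i^*\right\}.
\]
Write $Z_i$ for this variable when $I$ omits only $i$. By Proposition \ref{linear},
\[
-\sum_iv_iL_i^T(\hat\beta-\beta_\lambda)=\sum_iZ_i+O_P(\tau).
\]
It remains to prove that $E(\sum_iZ_i)^2\le C\tau^2$.

\medskip\noindent\emph{Step 1: centring.}
Let $E_i$ denote integration over observation $i$ alone. Given $L_i$ and the other observations, $Z_i$ is $v_i$ times an affine function of $Y_i$. Under $H_0$, $E(v\mid L)=E(vY\mid L)=0$. Hence $E_iZ_i=0$. The $E_i$ are commuting orthogonal projections, so for $k\ne i$,
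\[
E(Z_iZ_k)=E\{(Z_i-E_kZ_i)(Z_k-E_iZ_k)\}.
\]
Let $I$ omit $i$ and $k$. Since $Z_i^I$ does not depend on observation $k$, we have $\|Z_i-E_kZ_i\|_{P,2}\le\|Z_i-Z_i^I\|_{P,2}$. By symmetry,
\begin{equation}\label{var}
E\Big(\sum_iZ_i\Big)^2\le n\|Z_i\|_{P,2}^2+n^2\|Z_i-Z_i^I\|_{P,2}^2.
\end{equation}
By (\ref{rate}), (\ref{sizes}) and $h\le Cs/n$, we have $\|Z_i\|_{P,2}\le C\tau/\sqrt n$.

\medskip\noindent\emph{Step 2: deleting a second observation.}
Let primes now refer to $I'=I\cup\{k\}$, so that $Z_i=Z_i^{I'}$. The spectral decomposition shows that $\|L^THL\|_{P,4}\le C\|H\|_*$ for any fixed symmetric matrix $H$. With (\ref{weights}), this gives on $G_I\cap G_{I'}$
\begin{equation}\label{two}
\{E_i(Z_i-Z_i^I)^2\}^{1/2}\le C\|b'-b\|+C\big(\|\Omega'-\Omega\|_*+s_w\big)/n.
\end{equation}
Let $\Omega''$ be $(Q_{S'S'})^{-1}$ padded with zeros. By block inversion, $\Omega$ and $\Omega''$ differ from the padded inverse of $Q$ on $S\cap S'$ by matrices of rank at most $|S\setminus S'|$ and $|S'\setminus S|$. All these inverses have bounded operator norm, so $\|\Omega''-\Omega\|_*\le C|S\triangle S'|$. Further,
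\[
\|\Omega'-\Omega''\|_*\le C\|(Q'-Q)_{S'S'}\|_*\le C(1+s_w)s/n.
\]
Apply (\ref{P0}) and (\ref{flip}) to the pair $(I,k)$. On $G$, the right side of (\ref{two}) is at most $C\{\sqrt s\,R+W(0)+\tau\}/n$. By Lemma \ref{anti}, its second moment on $G$ is at most $C\tau^2/n^2$.

The right side of (\ref{two}) is bounded by $C$ on $G_I\cap G_{I'}$, and $Z_i$ and $Z_i^I$ have bounded fourth moments. So the remaining events contribute at most $CP(G^c)^{1/2}\le Cn^{-6}$. Hence $\|Z_i-Z_i^I\|_{P,2}\le C\tau/n$, and (\ref{var}) completes the proof.
\end{proof}

\subsection{Proofs of the testing results}

All fits now use the full sample. It suffices to argue along an arbitrary sequence of laws and, for (\ref{union}), along subsequences on which the same model holds. In each case we find variables $U_i^*$ with
\begin{equation}\label{equiv}
\sqrt n\,\En(\hat U-U^*)=o_P(1),\qquad\|\hat U-U^*\|_n=o_P(1).
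\end{equation}
The $U_i^*$ will be independent and centred, with bounded fourth moments and average variance bounded away from zero, possibly conditionally on $(A_i,L_i)_{i\le n}$. Lyapunov's theorem and Chebyshev's inequality then give $T_n\to N(0,1)$. In cases (U) and (W), Lemma \ref{outc} and (\ref{sizes}) give
\begin{equation}\label{pred}
\|L^T(\hat\beta-\beta_\lambda)\|_n=O_P(\tau/\sqrt n).
\end{equation}

\begin{proof}[Proof of Corollary \ref{both}]
For (b), take $U^*=vr^*$. It has mean zero under $H_0$ and variance at least $K^{-3}$. Theorem \ref{main} and (\ref{pred}) give (\ref{equiv}).

For (a), take $U^*=v\epsilon$. Then
\[
\hat U-U^*=-vL^T(\hat\beta-\beta_\lambda)-vL^T(\beta_\lambda-\beta_0)-(\hat\pi-\pi)\epsilon+(\hat\pi-\pi)L^T(\hat\beta-\beta_0).
\]
Apply $\sqrt n\,\En$ to each term. The first is $o_P(1)$ by Theorem \ref{main}. The second is centred, with variance $O(s_\beta\ell/n)$ by (\ref{popB}). The third is centred given $(A_i,L_i)_{i\le n}$, with conditional variance $O_P(s_\gamma\ell/n)$. The fourth is $O_P(\ell\sqrt{s_\gamma s_\beta/n})$ by the Cauchy--Schwarz inequality, (\ref{popB}) and (\ref{pred}). The same rates show that each term has $\|\cdot\|_n$ norm $o_P(1)$.
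\end{proof}

\begin{proof}[Proof of Theorem \ref{dr}]
\emph{Step 1: bounds that need neither model.}
For a unit vector $a$ and a set $\mathcal I$ of $j$ observations, Assumption \ref{ass}(i) gives $P\{\sum_{i\in\mathcal I}(a^TL_i)^2>K^2t\}\le2^je^{-t}$. Take a union bound over $\mathcal I$, supports and $1/2$-nets. With probability tending to one,
\begin{equation}\label{order}
\sum_{i\in\mathcal I}(a^TL_i)^2\le C\{j\log(en/j)+k\ell\}
\end{equation}
for all $j,k\ge1$, all such $\mathcal I$ and all $k$-sparse unit vectors $a$.

By overlap, $\log(1+e^t)-At\ge|t|/K-vt$. Compare (\ref{gam}) at $\hat\gamma$ and at $0$, using $\|\En(vL)\|_\infty\le\lambda_\gamma$. This gives $\En|\hat\gamma^TL|\le K\log2$. So for any $\varepsilon>0$, all but $\varepsilon n$ observations have $|\hat\gamma^TL_i|\le K/\varepsilon$. Take $\varepsilon$ and $c_0$ small. Use (\ref{E1}) with $w=1$ for the whole sample and (\ref{order}) for the exceptional observations. With probability tending to one, we conclude that $\En(\hat wLL^T)$ has $k_0$-sparse eigenvalues in $[c,C]$, and that
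\begin{equation}\label{nondeg}
\En(A-\hat\pi)^2\ge c,\qquad\hat B:=\En\{A(1-\hat\pi)\}\ge c.
\end{equation}
Finally, $\En\{\hat w(Y-\hat\beta^TL)^2\}\le\En Y^2$. By (\ref{bessel}), $\hat\beta$ therefore has at most $C/\lambda^2\le k_0/2$ nonzero entries.

\medskip\noindent\emph{Step 2: model $\mathcal A$.}
Take $U^*=vr^*$ and put $\hat r=Y-\hat\beta^TL$, so that $\|\hat r\|_n=O_P(1)$. Then
\[
\hat U-U^*=-vL^T(\hat\beta-\beta_\lambda)+(\pi-\hat\pi)\hat r.
\]
Theorem \ref{main} handles the average of the first term. Let $u=\gamma_0-\hat\gamma$. Then $|\pi-\hat\pi-\hat w\,u^TL|\le(u^TL)^2$, and optimality of $\hat\beta$ gives $\|\En(\hat w\hat rL)\|_\infty\le\lambda$. Hence
\[
|\En\{(\pi-\hat\pi)\hat r\}|\le\lambda\|u\|_1+\{\En(u^TL)^4\}^{1/2}\|\hat r\|_n.
\]
By (\ref{order}), the $j$th largest $(a^TL_i)^2$ is at most $C\{\log(en/j)+k\ell/j\}$. Summing squares gives $\En(a^TL)^4\le C(1+k^2\ell^2/n)$. With Lemma \ref{expo}, the last display is therefore $O_P(s_\gamma\ell/n)=o_P(n^{-1/2})$. The second part of (\ref{equiv}) follows from (\ref{pred}) and $\|\hat\pi-\pi\|_\infty=o_P(1)$.

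\medskip\noindent\emph{Step 3: model $\mathcal B$.}
This is the usual balancing argument; compare Athey et al.\ (2018). Take $U^*=(A-\hat\pi)\epsilon$ and condition on $(A_i,L_i)_{i\le n}$. The variance condition holds by (\ref{nondeg}). With probability tending to one, $\|\En(\hat w\epsilon L)\|_\infty\le\lambda/4$. Let $S$ be the support of $\beta_0$ and $u=\hat\beta-\beta_0$, which is $k_0$-sparse. The optimality conditions give
\[
c\|u\|^2\le\tfrac54\lambda\|u_S\|_1-\tfrac34\lambda\|u_{S^c}\|_1.
\]
Therefore
\begin{equation}\label{rateB}
\|u^TL\|_n\le C\lambda\sqrt{s_\beta},\qquad\|u\|_1\le C\lambda s_\beta.
\end{equation}
Optimality of $\hat\gamma$ gives $\|\En\{(A-\hat\pi)L\}\|_\infty\le\lambda_\gamma$. So $|\En(\hat U-U^*)|\le C\lambda_\gamma\lambda s_\beta=o(n^{-1/2})$, and (\ref{equiv}) follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{gnull}]
Step 2 above gives (\ref{equiv}) with $U^*=\sum_tv_tr_t^*$. This variable equals $Y\sum_tv_t$ plus a function of $(A_k,L_{(k)})$. The $v_t$ are martingale differences, so $\mathrm{var}(U^*)\ge K^{-1}\sum_tE(v_t^2)\ge c$.
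\end{proof}

\subsection{Proof of Theorem \ref{ci}}

\begin{proof}
Part (a) is Theorem \ref{dr} applied to $Y-\psi_0A$.

For (b), write $\bar U(\psi)=\En\hat U(\psi)$ and $\mu=\En\{(A-\hat\pi)L\}$, so that $\|\mu\|_\infty\le\lambda_\gamma$. Step 1 of the proof of Theorem \ref{dr} applies to all $|\psi|\le2K$ at once. Thus, with probability tending to one, every $\hat\beta(\psi)$ is $C/\lambda^2$-sparse. Subtracting optimality conditions gives $\|\hat\beta(\psi)-\hat\beta(\psi')\|\le C|\psi-\psi'|$. Now
\begin{equation}\label{slope}
\bar U(\psi)-\bar U(\psi')=-\hat B(\psi-\psi')-\mu^T\{\hat\beta(\psi)-\hat\beta(\psi')\}.
\end{equation}
The last term is at most $C(K_\gamma/K_\beta)|\psi-\psi'|\le\hat B|\psi-\psi'|/2$ in absolute value. Hence $\bar U$ is continuous and decreases with slope bounded away from zero. Moreover $\bar U(\psi_0)=O_P(n^{-1/2})$. The function $\sd\{\hat U(\psi)\}$ is $C$-Lipschitz, and at $\psi_0$ it is bounded away from zero and infinity in probability. It follows that $\hat\psi$ exists and is unique, and that $\hat\psi$ and all of $\mathcal C_n$ lie within $O_P(n^{-1/2})$ of $\psi_0$.

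We now sharpen (\ref{slope}) on this neighbourhood. Let $g(\psi)=\En[\hat w\{Y-\psi A-L^T\hat\beta(\psi)\}L]$ and $N=\{j:|g_j(\psi_0)|\ge\lambda/2\}$. Since
\[
\|g(\psi)-g(\psi_0)\|_\infty\le C|\psi-\psi_0|=o_P(\lambda),
\]
every $\hat\beta(\psi)$ in the neighbourhood is supported in $N$, with probability tending to one. We claim that $\|\mu_N\|=o_P(1)$.

Under $\mathcal B$, each $j\in N$ has $|\En\{\hat w(u^TL)L_j\}|\ge\lambda/4$, with $u$ as in (\ref{rateB}). So $|N|\le Cs_\beta$ by (\ref{bessel}), and $\|\mu_N\|\le C\lambda_\gamma\sqrt{s_\beta}\to0$. Under $\mathcal A$, (\ref{bessel}) and (\ref{rate}) give
\[
\|\mu_N\|\le\|\En(vL_{S_\lambda})\|+C\|\hat\pi-\pi\|_n+\lambda|N\setminus S_\lambda|^{1/2}=O_P(\tau/\sqrt n).
\]
This proves the claim. Consequently
\[
\bar U(\psi)=\bar U(\psi_0)-\hat B(\psi-\psi_0)+o_P(n^{-1/2})
\]
uniformly on the neighbourhood. Together with Theorem \ref{dr}, this gives (b).

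For (c), the proof of (\ref{rateB}) needs only $s_\beta\le k_0/2$. So $\|L^T\{\hat\beta(\psi_0)-\beta_0\}\|_n=o_P(1)$. Overlap and Assumption \ref{ass}(i) give $\|\gamma_0\|\le C$. Compare (\ref{gam}) at $\hat\gamma$ and at $\gamma_0$, and use Pinsker's inequality. With probability tending to one,
\[
\|\hat\pi-\pi\|_n^2\le\lambda_\gamma\|\gamma_0\|_1\le C\lambda_\gamma\sqrt{s_\gamma}\to0.
\]
Hence $\hat B=E(v^2)+o_P(1)$ and $\|\hat U(\hat\psi)-v\epsilon\|_n=o_P(1)$, which proves (c).
\end{proof}

\subsection{Proof of Proposition \ref{fail}}

\begin{proof}
In both parts $\sum_iv_iY_i=O_P(\sqrt n)$ and $\sd(\hat U)=O_P(1)$. It suffices to show that $n^{-1/2}\sum_iv_iL_i^T\hat\beta\to\infty$ in probability.

(a) We have $E\|\hat\beta\|^2=O(p/n)$ and $\|\En(LL^T)\|=O_P(1)$, which gives the prediction error. Also
\[
\sum_iv_iL_i^T\hat\beta=p\,\En(vY^2)+\frac1n\sum_{i\ne k}v_iY_k^2L_i^TL_k.
\]
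Here $E(vY^2)=1/4$, and the last term has second moment $O(p)$. The sum is therefore $p\{1/4+o_P(1)\}$, and $p/\sqrt n\to\infty$.

(b) Put $m=n/p$ and $\mu=\lambda\sqrt p$, so that $E(Y\mid L)=\mu$. Condition on the covariates. With probability tending to one, the numbers $n_j$ of observations at each level satisfy $n_j/m=1+O(\sqrt{\ell/m})$ uniformly. The fitted value $\hat\mu_j$ at level $j$ is the level mean $\bar Y_j$, soft-thresholded at $t_j=\mu m/n_j$. Note that $\sqrt m\,\mu\to\infty$ and $\sqrt m\max_j|t_j-\mu|\to0$.

Let $V_j$ be the sum of the $v_i$ at level $j$. Given the exposures, $\bar Y_j$ is normal with mean $\mu$ and variance
\[
\sigma_j^2=(3n_j/2+V_j)/n_j^2\in[1/n_j,\,2/n_j].
\]
The derivative of the conditional mean of $\hat\mu_j$ with respect to $\sigma_j$ is
\[
\varphi\{(\mu-t_j)/\sigma_j\}-\varphi\{(\mu+t_j)/\sigma_j\},
\]
where $\varphi$ is the standard normal density. For large $n$ this is at least $1/4$ throughout the range. The conditional mean thus increases in $V_j$ with slope at least $cm^{-3/2}$. Since $\mathrm{var}(V_j)=n_j/4$, we get $E(V_j\hat\mu_j)\ge cm^{-1/2}$. Also $|\hat\mu_j|\le|\bar Y_j-t_j|$, so $E(V_j^2\hat\mu_j^2)\le C$.

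The levels are conditionally independent. Hence $\sum_jV_j\hat\mu_j$ has mean at least $cp^{3/2}/\sqrt n$ and variance at most $Cp$. The claim follows because $p^{3/2}/n\to\infty$ and $p=o(n)$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Athey, S., Imbens, G. W. and Wager, S. (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. \emph{J. R. Stat. Soc. B} 80.

Auddy, A., Zou, H., Rahnama Rad, K. and Maleki, A. (2023). Approximate leave-one-out cross validation for regression with $\ell_1$ regularizers. arXiv:2310.17629.

Bellec, P. C. and Zhang, C.-H. (2022). De-biasing the lasso with degrees-of-freedom adjustment. \emph{Bernoulli} 28.

Belloni, A. and Chernozhukov, V. (2013). Least squares after model selection in high-dimensional sparse models. \emph{Bernoulli} 19.

Belloni, A., Chernozhukov, V. and Hansen, C. (2014). Inference on treatment effects after selection among high-dimensional controls. \emph{Rev. Econ. Stud.} 81.

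Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.} 37.

Bradic, J., Wager, S. and Zhu, Y. (2019). Sparsity double robust inference of average treatment effects. arXiv:1905.00744.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.} 45.

Cattaneo, M. D., Jansson, M. and Newey, W. K. (2018). Inference in linear regression models with many covariates and heteroscedasticity. \emph{J. Amer. Statist. Assoc.} 113.

Chen, L. H. Y. and Shao, Q.-M. (2001). A non-uniform Berry--Esseen bound via Stein's method. \emph{Probab. Theory Related Fields} 120.

Chen, Q., Syrgkanis, V. and Austern, M. (2022). Debiased machine learning without sample-splitting for stable estimators. \emph{Adv. Neural Inf. Process. Syst.} 35.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21.

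Dukes, O., Avagyan, V. and Vansteelandt, S. (2020). Doubly robust tests of exposure effects under high-dimensional confounding. \emph{Biometrics} 76. arXiv:1805.06714.

Dukes, O. and Vansteelandt, S. (2019). Uniformly valid confidence intervals for conditional treatment effects in misspecified high-dimensional models. arXiv:1903.10199.

Javanmard, A. and Montanari, A. (2018). Debiasing the Lasso: optimal sample size for Gaussian designs. \emph{Ann. Statist.} 46.

Lin, H., Liu, S., Maleki, A., Mirrokni, V., Shang, C., Woodruff, D. P., Yang, H. and Zhang, W. (2026). On the accuracy of approximate leave-one-out with blockwise nonsmooth regularization in high-dimensions. arXiv:2610.27502.

Liu, J. (2024). Stability of a generalized debiased Lasso with applications to resampling-based variable selection. arXiv:2405.03063.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

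Rahnama Rad, K. and Maleki, A. (2020). A scalable estimate of the out-of-sample prediction error via approximate leave-one-out cross-validation. \emph{J. R. Stat. Soc. B} 82.

Robins, J. M. (1997). Causal inference from complex longitudinal data. In \emph{Latent Variable Modeling and Applications to Causality}. Springer.

Shah, R. D. and B\"uhlmann, P. (2023). Double-estimation-friendly inference for high-dimensional misspecified models. \emph{Statist. Sci.} 38.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.} 48.

Vermeulen, K. and Vansteelandt, S. (2015). Bias-reduced doubly robust estimation. \emph{J. Amer. Statist. Assoc.} 110.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Wang, Y. and Shah, R. D. (2024). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. \emph{Ann. Statist.} 52.

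Zhu, Y. and Bradic, J. (2018). Significance testing in non-sparse high-dimensional linear models. \emph{Electron. J. Stat.} 12.

\endgroup
\end{document}
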